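# REWARD STANDARDIZATION AS A MAXIMALLY NON-INTEGRABLE POLICY-GRADIENT FIELD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The expected update of within-group reward standardization is known to be a gradient exactly when rewards have at most two levels. We determine its local structure for every number $L$ of levels. For a class of variance denominators containing the usual GRPO conventions, every group size $G\ge2$ and every choice of reward values, the curl has maximal rank at every full-support policy. Writing the update locally as a sum of gradients with policy-dependent weights takes exactly $\lfloor L/2\rfloor$ objectives. A positive rescaling turns the update into a gradient if and only if $L\le3$, and the rescaling is then global. A policy of rank above $\lfloor L/2\rfloor$ cannot hide the obstruction, and this threshold is attained. We also determine the cost of using too few objectives: for $1\le m<\lfloor L/2\rfloor$, the best local $C^1$ approximation by $m$ weighted objectives has error $\Theta(G^{1-2m})$.

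## 1 INTRODUCTION

Standardizing rewards within a rollout group, as in GRPO (Shao et al., 2024), can produce an expected update that is not the gradient of any objective. Anonymous (2027, Theorem 3) proves that a potential on the simplex exists if and only if rewards take at most two values. We call this the *two-level theorem*. It explicitly leaves open that a policy-dependent rescaling restores an objective, or that a rank-deficient policy hides the obstruction. We ask: *how many objectives does the standardized update need, and how closely can fewer of them approximate it?*

Two rollouts already show that there is more than one boundary. With $G=2$ and no stabilizer, the better rollout receives $+1$ and the worse receives $-1$. If low, middle and high rewards have probabilities $p_1,p_2,p_3$, the expected update is

$$(1-p_1)(1-p_3)\,\nabla_\theta\log\frac{1-p_1}{1-p_3}.$$

This field has no potential, but it differs from a gradient only by a step size. With a fourth level, no such formula exists on any open set.

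The pattern continues at every group size. Counting both objectives and their weights, $L$ reward levels require exactly $L-1$ scalar functions near every interior policy (Section 3). With only $k<L-1$ functions, the best error is of order $G^{1-k}$ (Section 4). Table 1 lists the resulting boundaries. The exactness condition in its first row is the two-level theorem.

Table 1: **Each additional function accommodates one more level or gains one power of $G$.** Statements are local and errors are in $C^1$.

| Description of the update | Functions | Exact if and only if | Best error otherwise |
|---|---|---|---|
| $\nabla J$ | $1$ | $L\le2$ | $\Theta(1)$ |
| $\lambda\nabla J$ | $2$ | $L\le3$ | $\Theta(G^{-1})$ |
| $\nabla J_0+\lambda\nabla J_1$ | $3$ | $L\le4$ | $\Theta(G^{-2})$ |
| $\sum_{l=1}^m\lambda_l\nabla J_l$ | $2m$ | $L\le2m+1$ | $\Theta(G^{1-2m})$ |

The two-level theorem allows any positive, strictly increasing denominator. We assume more, while retaining $\sqrt{v+\epsilon}$ and $\sqrt v+\epsilon$ for all $\epsilon\ge0$. Proposition 1 shows that an additional assumption is unavoidable.

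## 2 STANDARDIZED FIELDS AND THEIR DESCRIPTIONS

Fix a prompt whose rewards take the values $x_1<\dots<x_L$, with $L\ge2$. Let $p$ be the distribution of the reward level under $\pi_\theta$. We work in the open simplex $\Delta_L^\circ$, whose tangent space is $T=\{\xi\in\mathbb R^L:\sum_i\xi_i=0\}$.

A group of $G\ge2$ iid rollouts $Y_i$ has rewards $r_i$, mean $\bar r$ and variance $V=G^{-1}\sum_i(r_i-\bar r)^2$. For a positive denominator $D$, put $w=1/D$ and

$$\widehat g=\frac1G\sum_{i=1}^GA_i\nabla_\theta\log\pi_\theta(Y_i),\qquad A_i=(r_i-\bar r)\,w(V). \tag{1}$$

The coefficients are not differentiated, and they are zero when $V=0$. As in Anonymous (2027), we assume the score identity, which holds for instance when the trajectory support is finite. With $q_j(p)=\mathbb E[A_1\mid r_1=x_j]$, it gives $\mathbb E\widehat g=\sum_jq_j\nabla_\theta p_j$. The expected update is therefore encoded by the one-form

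$$\alpha=\alpha_G=\sum_jq_j(p)\,dp_j.$$

**Denominators.** We call $D$ *admissible* if

$$w(v)=w_\infty+\int_0^\infty e^{-sv}h(s)\,ds<\infty\qquad(v>0), \tag{2}$$

where $w_\infty\ge0$ and $h\ge0$ is nonincreasing and not identically zero on $(0,\infty)$. For $\epsilon\ge0$, examples are

$$D(v)=(v+\epsilon)^\gamma,\quad0<\gamma\le1,\qquad h(s)=s^{\gamma-1}e^{-\epsilon s}/\Gamma(\gamma),$$

$$D(v)=\sqrt v+\epsilon,\qquad h(s)=\frac2\pi\int_0^\infty\frac{u^2e^{-su^2}}{u^2+\epsilon^2}\,du.$$

Rescaling $v$ preserves admissibility, so the results of Section 3 also cover the variance with divisor $G-1$.

**Descriptions.** A *$k$-function description* of a one-form $\beta$ is an identity

$$\beta=\sum_{l=1}^m\lambda_l\,dJ_l\quad(k=2m),\qquad\text{or}\qquad\beta=dJ_0+\sum_{l=1}^m\lambda_l\,dJ_l\quad(k=2m+1). \tag{3}$$

The objectives $J_l$ and weights $\lambda_l$ are arbitrary smooth real functions. They may depend on $G$, $D$ and the rewards. Let $\mathfrak C_k(U)$ contain the smooth one-forms on $U$ that have such a description near each point. Then $\mathfrak C_k(U)\subseteq\mathfrak C_{k+1}(U)$.

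Working with levels loses nothing when several outcomes share a reward. The field on the outcome simplex is the pullback of $\alpha$ under the map that merges equal rewards. Fixing the proportions within each level gives an affine right inverse of this map through any interior point. Local descriptions therefore transfer in both directions.

## 3 HOW MANY OBJECTIVES DOES THE FIELD NEED?

**Theorem 1 (Exact count at every policy).** *Let $D$ be admissible, $G\ge2$ and $p\in\Delta_L^\circ$.*

1. *At $p$, the curl $d\alpha$ has the largest possible rank, $2\lfloor(L-1)/2\rfloor$. If $L$ is even, then also $\alpha\wedge(d\alpha)^{L/2-1}\ne0$ at $p$.*
2. *The field has a $k$-function description near $p$ if and only if $k\ge L-1$. In particular, the least $m$ for which $\alpha=\sum_{l=1}^m\lambda_l\,dJ_l$ near $p$ is $\lfloor L/2\rfloor$.*

In geometric terms, $\alpha$ is a contact form for even $L$, and $d\alpha$ is symplectic for odd $L$. There are no exceptional reward vectors or policies. Adding the gradient of a smooth regularizer $R(p)$ leaves the curl, and hence its rank, unchanged.

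**One matrix gives the field and its curl.** Complete a pair of rewards to a group by drawing $Z=(Z_1,\dots,Z_{G-2})$ iid from $p$. Define the skew-symmetric matrix

$$W_{ij}(p)=(x_j-x_i)\,\mathbb E\,w\big(V(x_i,x_j,Z)\big)\quad(i\ne j),\qquad W_{ii}=0. \tag{4}$$

For $\xi,\eta\in T$,

$$\alpha(\xi)=\frac{G-1}G\,p^\top W\xi,\qquad d\alpha(\xi,\eta)=(G-1)\,\xi^\top W\eta. \tag{5}$$

**Why the rank is maximal.** An average of nonsingular skew matrices can be singular, so it would not suffice to compute the rank for each $Z$. We instead prove an inequality, which survives averaging:

$$\sum_{i,j}\xi_i\xi_j(x_j-x_i)W_{ij}<0\qquad(\xi\in T,\ \xi\ne0). \tag{6}$$

The left side vanishes whenever $W\xi=0$. Thus the kernel of $W$ meets the hyperplane $T$ only at zero. Since skew matrices have even rank, this determines the rank. The Pfaff–Darboux theorem then converts rank into a count of functions. Appendix A contains the proofs for this section.

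### 3.1 RESCALING: AN EXACT BOUNDARY

**Theorem 2 (Three-level classification).** *Let $G\ge2$.*

1. *If $L\le3$, then for every positive $D$ there are smooth functions $J$ and $\lambda>0$ on all of $\Delta_L^\circ$ with $\alpha=\lambda\,dJ$. Under every smooth parametrization, $J$ is nondecreasing along the flow $\dot\theta=\mathbb E\widehat g$, and it increases strictly wherever the update is nonzero.*
2. *If $L\ge4$ and $D$ is admissible, no identity $\alpha=\lambda\,dJ$ holds on a nonempty open set. Moreover, a smooth function on a connected open set that is nondecreasing along this flow under every smooth parametrization is constant.*

For a single prompt, a third reward level therefore affects only the speed at which some objective is ascended. A fourth level removes every smooth measure of progress that is valid independently of the parametrization.

### 3.2 LOW-RANK POLICIES

Anonymous (2027) transfers the obstruction to parameter space by assuming full simplex rank. About half of that rank suffices.

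**Corollary 1 (Sharp rank threshold).** *Let $D$ be admissible, let $\theta\mapsto p\in\Delta_L^\circ$ be smooth, and put $F(\theta)=\mathbb E\widehat g$. Wherever $\partial p/\partial\theta$ has rank $n$,*

$$\operatorname{rank}\big(\partial_\theta F-(\partial_\theta F)^\top\big)\ge2\big(n-\lfloor L/2\rfloor\big).$$

*Hence $F$ is not a gradient near any point with $n>\lfloor L/2\rfloor$. Conversely, through every interior $p$ there is a policy family of rank $\lfloor L/2\rfloor$ on which $F$ is a gradient.*

For example, a ten-point rubric requires five weighted objectives. Any policy that can move its score distribution in six independent directions has a non-gradient update.

### 3.3 THE ROLE OF THE DENOMINATOR

**Proposition 1 (Monotonicity is insufficient).** *There is a positive, strictly increasing $D$ such that, for $G=2$ and any number of reward levels in $[0,1]$, the field is a positive multiple of a gradient.*

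Thus Theorem 1 cannot hold for the whole class of denominators in the two-level theorem.

## 4 HOW CLOSELY CAN FEWER OBJECTIVES APPROXIMATE THE FIELD?

Let $\mu(p)$ and $\sigma^2(p)$ be the reward mean and variance. As $G\to\infty$, the field tends to $w(\sigma^2)\,d\mu$, which needs only two functions. Theorem 1 says that every finite group needs $L-1$. The next result gives the rate at which each extra function loses its effect.

In fixed affine coordinates, let $\|\beta\|_{C^1(U)}$ be the supremum over $U$ of the absolute values of the coefficients of $\beta$ and their first derivatives. Define

$$\mathcal E_k(G)=\inf_{\beta\in\mathfrak C_k(U)}\|\alpha_G-\beta\|_{C^1(U)}.$$

**Theorem 3 (Sharp approximation hierarchy).** *Fix an admissible $D$, rewards with $L\ge3$ levels, and $p^\star\in\Delta_L^\circ$. For every sufficiently small open ball $U$ centered at $p^\star$, there are constants $0<c\le C$ such that*

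$$c\,G^{1-k}\le\mathcal E_k(G)\le C\,G^{1-k}\qquad(G\ge2,\ 1\le k\le L-2). \tag{7}$$

*For those $k$ in this range with $k\le2$, and all sufficiently large $G$, the lower bound also holds in the supremum norm.*

Larger groups therefore do not bring the update close to a gradient. For $L\ge4$, they bring it within order $1/G$ of a rescaled gradient, and no choice of objective and rescaling improves that order.

**Proof idea.** In a basis of divided differences, the entries of $W$ separate by powers of $1/G$. Their leading coefficients form Hankel matrices in the derivatives of $w$, which are nonsingular by Equation 2. This gives the distance from the relevant matrices to lower rank, and so the lower bound. For the upper bound, we find directions on which the curl is of order $G^{1-k}$, up to a multiple of $\alpha$. Flowing along them retracts $U$ onto a slice of dimension $k-1$. One more function accounts for the change of $\alpha$ along the flow. Appendix B gives the details.

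## 5 RELATED WORK

**Objectives of group-relative updates.** Davis & Recht (2025) identify the objectives induced by binary rewards. Vojnovic & Yun (2025) analyze the cases $G=2$ and $G\to\infty$, including the limit used in Section 4. Patel et al. (2026) observe that GRPO violates the curl condition for multi-level rewards, and Hernandez et al. (2026) give a three-level counterexample for softmax advantages. The closest result is the two-level theorem of Anonymous (2027), whose one-form setting we adopt. Its proof evaluates one component of the curl at a vertex, which is a special case of Equation 5. We determine the rank of the whole curl at every interior point. The pairwise form of centering also underlies the U-statistic analysis of Zhou et al. (2026).

**Other non-gradient updates.** Schwab (2026) gives a potential criterion for length-normalized updates, together with a baseline under which they become a rescaled gradient. Lee (2026) obtains nonzero curl and a periodic orbit when standardized binary-reward rollouts share prefixes. Our obstruction occurs for one prompt with independent rollouts and no length weighting.

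**Sums of gradients.** The count in Theorem 1 is the classical class of a Pfaffian form (Libermann & Marle, 1987; Bryant et al., 1991). Rank tests for sums of weighted gradients are established in demand theory (Browning & Chiappori, 1998; Chiappori & Ekeland, 1999). The ratio objectives in our $G=2$ examples have the form of weighted utility (Chew, 1983). Our contribution is to compute the class of the standardized field and its distance from each lower class.

**Kernel matrices.** Proving conditional definiteness through Laplace transforms follows Micchelli (1986). Excluding null vectors by a definite commutator is the virial argument of spectral theory. Johnson (2026) proves Pfaffian positivity for positive, nonincreasing, convex kernels; ours can increase with the reward gap. The separation of scales in Appendix B parallels flat-limit analyses of symmetric kernels (Barthelmé & Usevich, 2019), and the retraction uses the homotopy method associated with Moser (1965).

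## 6 DISCUSSION AND LIMITATIONS

The number of reward levels fixes how many objectives standardization needs. The group size fixes how much each additional objective matters.

The results concern the expected, on-policy, unclipped update for one prompt. For $L\ge4$, the descriptions we construct are local, while the impossibility statements hold on every open set. The constants in Theorem 3 depend on $D$, the rewards and $U$, and we claim no uniformity near the boundary or in $L$. For $k\ge3$, its lower bound uses first derivatives.

The rescaling in Theorem 2 can differ between prompts, so it need not give an objective for their average. Conversely, a particular parametrization may have its own Lyapunov function when $L\ge4$. We do not claim that training fails to converge. Finally, admissibility is sufficient for Theorem 1, but we have not characterized all denominators for which it holds.

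## A PROOFS FOR THE EXACT CLASSIFICATION

Throughout, $\delta_1,\dots,\delta_L$ is the standard basis of $\mathbb R^L$.

### A.1 THE PAIR REPRESENTATION

We first prove Equation 5, for any positive $D$. Write $A_1=G^{-1}\sum_{l\ge2}(r_1-r_l)w(V)$ and condition on $r_1=x_j$. The $G-1$ summands have the same expectation, so

$$q_j=\frac{G-1}G\sum_ip_iW_{ij}.$$

This is the first identity. It also gives

$$\sum_jp_jq_j=0,\qquad q_1<0<q_L. \tag{8}$$

In particular, $\alpha(\delta_L-\delta_1)>0$, so $\alpha$ never vanishes.

For the second identity, extend $q_j$ to $\mathbb R^L$ as the polynomial

$$\sum_{i_2,\dots,i_G}p_{i_2}\cdots p_{i_G}\,A_1(x_j,x_{i_2},\dots,x_{i_G}).$$

On the simplex, $\partial_iq_j=(G-1)\,\mathbb EA_1(x_j,x_i,Z)$. The groups $(x_j,x_i,Z)$ and $(x_i,x_j,Z)$ have equal means and variances. Hence $\partial_iq_j-\partial_jq_i=(G-1)W_{ij}$, as required.

### A.2 THE STRICT INEQUALITY

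**Lemma 1 (Conditional negative definiteness).** *Let $D$ be admissible, fix $z\in\mathbb R^{G-2}$, and put $V_{ij}=V(x_i,x_j,z)$. For every nonzero $\xi\in T$,*

$$\sum_{i\ne j}\xi_i\xi_j(x_i-x_j)^2\,w(V_{ij})<0.$$

*Proof.* Translate all rewards so that the entries of $z$ sum to zero. Set

$$v_0=\frac{|z|^2}G,\qquad\kappa=\frac{G-1}{G^2},\qquad\chi=\frac{2(G-2)}{G^2}.$$

The variance has the two expressions

$$V_{ij}=v_0+\kappa(x_i^2+x_j^2)-\frac2{G^2}x_ix_j=v_0+\kappa(x_i-x_j)^2+\chi\,x_ix_j. \tag{9}$$

By the first, for any $y\in\mathbb R^L$,

$$\sum_{i,j}y_iy_je^{-sV_{ij}}=e^{-sv_0}\sum_{n\ge0}\frac{(2s/G^2)^n}{n!}\Big(\sum_iy_ix_i^ne^{-s\kappa x_i^2}\Big)^2.$$

If $s>0$ and $y\ne0$, this is positive, because the Vandermonde matrix of the distinct $x_i$ is invertible. The vector $\xi$ has at least two nonzero entries, so $(\xi_ix_i)_i$ is also nonzero. Thus

$$P_0(s)=\sum_{i,j}\xi_i\xi_je^{-sV_{ij}},\qquad P_1(s)=\sum_{i,j}\xi_i\xi_jx_ix_je^{-sV_{ij}}$$

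are both positive for $s>0$. Moreover, $P_0(0)=(\sum_i\xi_i)^2=0$.

Let $H(s)=\kappa\sum_{i,j}\xi_i\xi_j(x_i-x_j)^2e^{-sV_{ij}}$. It is integrable on $(0,\infty)$, since $V_{ij}>0$ for $i\ne j$. The second expression in Equation 9 gives $H=-P_0'-v_0P_0-\chi P_1$. Therefore

$$\int_0^uH(s)\,ds=-P_0(u)-\int_0^u(v_0P_0+\chi P_1)\,ds<0\qquad(0<u<\infty). \tag{10}$$

The integral remains strictly negative at $u=\infty$. If $G\ge3$, then $\chi>0$, and the right side is at most $-\chi\int_0^1P_1$ for $u\ge1$. If $G=2$, then $V_{ii}=0$, so $P_0(u)\to\sum_i\xi_i^2>0$.

For $\ell>0$, put $u(\ell)=\sup\{s:h(s)>\ell\}$, with $\sup\emptyset=0$. Since $h$ is nonincreasing, $\{h>\ell\}$ is the interval from $0$ to $u(\ell)$. Equation 2 and Fubini's theorem give

$$\kappa\sum_{i\ne j}\xi_i\xi_j(x_i-x_j)^2w(V_{ij})=-2\kappa w_\infty\Big(\sum_i\xi_ix_i\Big)^2+\int_0^\infty\!\!\int_0^{u(\ell)}H(s)\,ds\,d\ell.$$

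Fubini's theorem applies because $w(V_{ij})<\infty$ for $i\ne j$. The inner integral is nonpositive, and it is negative whenever $u(\ell)>0$. The latter holds for all small $\ell$, since $h$ is not identically zero. □

Averaging Lemma 1 over $Z$ proves Equation 6.

### A.3 FROM RANK TO THE NUMBER OF FUNCTIONS

We use the following classical result (Libermann & Marle, 1987; Bryant et al., 1991, Chapter II).

**Pfaff–Darboux theorem.** *Let $\beta$ be a smooth one-form on a $k$-dimensional manifold. At a given point, assume that $\beta\wedge(d\beta)^m\ne0$ if $k=2m+1$, or that $\beta\ne0$ and $(d\beta)^m\ne0$ if $k=2m$. Then Equation 3 holds near that point, with its $k$ functions forming a coordinate system.*

For a one-form $\beta$ on the simplex, define a skew form $S_\beta$ on $\mathbb R^L=\mathbb Rp\oplus T$ by

$$S_\beta(p,\xi)=\beta(\xi),\qquad S_\beta(\xi,\eta)=d\beta(\xi,\eta)\qquad(\xi,\eta\in T).$$

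Extend forms on $T$ by zero in the direction $p$, and let $\tau(y)=\sum_iy_i$. Then $S_\beta=\tau\wedge\beta+d\beta$. If $T'\subseteq T$ has dimension $2m+1$, then on $\mathbb Rp\oplus T'$,

$$S_\beta^{m+1}=(m+1)\,\tau\wedge\beta\wedge(d\beta)^m. \tag{11}$$

So $S_\beta$ is nondegenerate there exactly when $\beta\wedge(d\beta)^m\ne0$ on $T'$.

If $\beta=\sum_{l=1}^m\lambda_l\,dJ_l$, then $S_\beta=\sum_l(\lambda_l\tau+d\lambda_l)\wedge dJ_l$. If $\beta=dJ_0+\sum_{l=1}^m\lambda_l\,dJ_l$, then $d\beta=\sum_ld\lambda_l\wedge dJ_l$. Consequently,

$$\beta\in\mathfrak C_{2m}\ \Rightarrow\ \operatorname{rank}S_\beta\le2m,\qquad\beta\in\mathfrak C_{2m+1}\ \Rightarrow\ \operatorname{rank}d\beta\le2m. \tag{12}$$

*Proof of Theorem 1.* By skew-symmetry, the left side of Equation 6 equals $-2\sum_i\xi_ix_i(W\xi)_i$. Hence $\ker W\cap T=\{0\}$, and $\dim\ker W\le1$. The rank of $W$ is even.

If $L$ is even, $W$ is therefore invertible. By Equation 5, $S_\alpha$ is obtained from $(G-1)W$ by scaling the direction $p$ by $1/G$, so it is nondegenerate. Equation 11 gives $\alpha\wedge(d\alpha)^{L/2-1}\ne0$, and thus $\operatorname{rank}d\alpha=L-2$. The first implication in Equation 12 excludes a description with $L-2$ functions.

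If $L$ is odd, $\ker W$ is a line complementary to $T$. The restriction of $W$ to $T$ is then nondegenerate, so $\operatorname{rank}d\alpha=L-1$. The second implication in Equation 12 excludes a description with $L-2$ functions.

In both cases, the Pfaff–Darboux theorem supplies a description with $L-1$ functions. Its hypothesis $\alpha\ne0$ follows from Equation 8. The nesting of the classes $\mathfrak C_k$ settles all other $k$. Finally, $2m\ge L-1$ is equivalent to $m\ge\lfloor L/2\rfloor$. □

### A.4 RESCALING, LOW RANK, AND THE COUNTEREXAMPLE

*Proof of Theorem 2.* For $L=2$, the simplex is an interval, so $\alpha$ has a primitive. For $L=3$, Equation 8 gives

$$\alpha=a\,d\log\frac{p_3}{p_2}+b\,d\log\frac{p_2}{p_1},\qquad a=p_3q_3>0,\quad b=-p_1q_1>0.$$

The functions $y=\log(p_3/p_1)$ and $s=\log(p_1p_3/p_2^2)$ identify $\Delta_3^\circ$ with $\mathbb R^2$. In these coordinates,

$$\alpha=\frac{a+b}2\,(dy+f\,ds),\qquad f=\frac{a-b}{a+b}\in(-1,1).$$

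Since $f$ is smooth and bounded, solutions of $dy/ds=-f$ exist for all $s$. Let $J(s,y)$ be the value at time zero of the solution through $(s,y)$. Then $J$ is smooth, and the variational equation gives $\partial_yJ>0$. As $J$ is constant on solutions, $dJ=\partial_yJ\,(dy+f\,ds)$. Take $\lambda=(a+b)/(2\partial_yJ)$. Along $\dot\theta=\mathbb E\widehat g$, we get $\dot J=\lambda\|\nabla_\theta J\|^2$.

For $L\ge4$, Theorem 1 excludes $\alpha=\lambda\,dJ$. Suppose $J$ is nondecreasing under every parametrization. The one-parameter policy $p+\theta\xi$ gives $dJ(\xi)\,\alpha(\xi)\ge0$ for every $\xi\in T$. If $dJ$ and $\alpha$ were linearly independent, some $\xi$ would have $\alpha(\xi)=1$ and $dJ(\xi)=-1$. So $dJ$ is a multiple of $\alpha$ at every point. Near a point with $dJ\ne0$, this gives a two-function description of $\alpha$, which is impossible. Hence $J$ is constant. □

*Proof of Corollary 1.* Up to sign, $\partial_\theta F-(\partial_\theta F)^\top$ is the matrix of the pullback of $d\alpha$. Its rank is that of $d\alpha$ restricted to the image of $\partial p/\partial\theta$, which has codimension $L-1-n$ in $T$. Removing one dimension lowers the rank of a bilinear form by at most two. The rank is therefore at least

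$$2\lfloor(L-1)/2\rfloor-2(L-1-n)=2\big(n-\lfloor L/2\rfloor\big).$$

For the converse, take Pfaff–Darboux coordinates at $p$ and hold all the $\lambda_l$ fixed. The remaining $\lfloor L/2\rfloor$ coordinates parametrize a family of categorical policies. On it, $\alpha$ is a constant linear combination of the $dJ_l$, and so is exact. □

*Proof of Proposition 1.* Set $D(0)=1$ and $D(v)=2\sqrt v/\sin(2\sqrt v)$ for $0<v\le1/4$. This function is strictly increasing; continue it increasingly beyond $1/4$. At $G=2$, we have $V(x_i,x_j)=(x_i-x_j)^2/4$, so $W_{ij}=\sin(x_j-x_i)$. Put $a=\sum_ip_i\cos x_i>0$ and $b=\sum_ip_i\sin x_i$. Equation 5 gives

$$\alpha=\tfrac12(a\,db-b\,da)=\tfrac12a^2\,d(b/a).\qquad\square$$

## B PROOF OF THE APPROXIMATION HIERARCHY

Write $t=1/G$, and fix a closed ball $\mathcal K\subset\Delta_L^\circ$ centered at $p^\star$. Call a $G$-dependent function *tame* if it and its derivatives of each fixed order are bounded on $\mathcal K$, uniformly for large $G$.

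### B.1 SEPARATION BY POWERS OF THE GROUP SIZE

For $1\le a\le L-1$, let $e_a\in\mathbb R^L$ represent a divided difference:

$$\sum_i(e_a)_if(x_i)=f[x_1,\dots,x_{a+1}].$$

These vectors form a constant basis of $T$. Put $e_0=p$. For every $a\ge0$, the functional $e_a$ annihilates polynomials of degree below $a$ and equals one on monic polynomials of degree $a$. Define

$$d_0=1,\qquad d_a=\lfloor a/2\rfloor\quad(a\ge1),\qquad I_k=\begin{cases}\{1,\dots,k\},&k\text{ even},\\ \{0,\dots,k\},&k\text{ odd}.\end{cases}$$

We write $M[I]$ for the principal submatrix of $M$ on $I$, and express $S_\beta$ in the basis $(e_a)$.

**Lemma 2 (Graded form).** *There is a tame skew matrix $B$ such that*

$$S_\alpha(e_a,e_b)=t^{d_a+d_b-1}B_{ab}. \tag{13}$$

*It converges uniformly on $\mathcal K$ as $G\to\infty$, with*

$$B_{2i,2j+1}\to\frac{w^{(i+j)}(\sigma^2)}{i!\,j!},\qquad B_{2i+1,2j+1}\to0. \tag{14}$$

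*For $1\le k\le L-1$ and large $G$, the matrix $B[I_k]$ has a tame inverse.*

*Proof.* **Expansion for fixed peers.** Let $G\ge3$. For a distribution $\nu$ on the levels, put $X=x-\mu(\nu)$ and $Y=y-\mu(\nu)$. Define

$$\Phi(t,\nu;x,y)=(Y-X)\,w\big((1-2t)\sigma^2(\nu)+t(X^2+Y^2)-t^2(X+Y)^2\big),$$

with value zero when $x=y$. If $\widehat p$ is the empirical distribution of $Z$, the argument of $w$ at $\nu=\widehat p$ is $V(x,y,Z)$. Hence $W_{ij}=\mathbb E\,\Phi(t,\widehat p;x_i,x_j)$. For interior $\nu$ and $0\le t\le1/3$, this argument is at least $\sigma^2(\nu)/3$, so $\Phi$ is smooth there.

The Taylor coefficient of $t^n$ in $\Phi$ is a polynomial in $X,Y$ of total degree at most $2n+1$. Its part of degree $2n+1$ is

$$\frac{w^{(n)}(\sigma^2(\nu))}{n!}\,(Y-X)(X^2+Y^2)^n.$$

Apply $e_a$ in $x$ and $e_b$ in $y$. For an index equal to zero, use a vector $\delta_l$ for now; we average over $l$ with weights $p_l$ at the end. The result is zero if $2n+1<a+b$. If $2n+1=a+b$, it is the coefficient of $X^aY^b$. By Taylor's theorem,

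$$\Phi(e_a,e_b)=t^{\lfloor a/2\rfloor+\lfloor b/2\rfloor}g_{ab}(t,\nu), \tag{15}$$

with $g_{ab}$ smooth on $[0,1/3]\times\Delta_L^\circ$. The same coefficient calculation gives

$$g_{2i,2j+1}(0,\nu)=\frac{w^{(i+j)}(\sigma^2(\nu))}{i!\,j!},\qquad g_{2i+1,2j+1}(0,\nu)=0.$$

**Averaging over peers.** Use Equation 15 to define $g_{ab}(1/G,\cdot)$ also at empirical distributions on the boundary. The function

$$vw(v)=w_\infty v+\int_0^\infty e^{-s}h(s/v)\,ds$$

is nondecreasing, and $V(x_i,x_j,Z)\ge(x_i-x_j)^2/(2G)$. Thus $w(V)=O(G)$ for $i\ne j$, and $g_{ab}=O(G^L)$ at every empirical distribution.

Put $n=G-2$ and $g=g_{ab}(1/G,\cdot)$. Differentiating $\mathbb Eg(\widehat p)$ in the directions $\delta_{i_1}-\delta_L,\dots,\delta_{i_r}-\delta_L$ gives

$$n(n-1)\cdots(n-r+1)\ \mathbb E\Big[(\Delta_{i_1}\cdots\Delta_{i_r}g)\Big(\frac{N+r\delta_L}n\Big)\Big],\qquad N\sim\mathrm{Mult}(n-r,p),$$

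where $\Delta_i$ is the forward difference with step $(\delta_i-\delta_L)/n$. Let $p\in\mathcal K$. By Hoeffding's inequality, outside an event of probability $O(e^{-cG})$, all evaluation points lie in a fixed compact convex subset of $\Delta_L^\circ$. There the iterated difference is $O(n^{-r})$. The exceptional event contributes $O(G^{L+r}e^{-cG})$. Hence $\mathbb Eg(\widehat p)$ is tame.

The same split with $r=0$, together with $\mathbb E\|\widehat p-p\|=O(G^{-1/2})$, gives uniform convergence to $g_{ab}(0,p)$. Equation 5 now proves Equations 13 and 14, with $B_{ab}=(1-t)\,\mathbb Eg_{ab}(t,\widehat p)$, averaged over $l$ when an index is zero.

**Nonsingularity.** Each $I_k$ has equally many even and odd indices, say $m$ of each. In the limit, the odd–odd block of $B[I_k]$ vanishes. Its determinant is therefore the square of the determinant of the even–odd block. By Equation 2,

$$(-1)^nw^{(n)}(\sigma^2)=\int s^n\,d\omega(s),$$

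where $\omega$ has mass $w_\infty$ at zero and density $e^{-s\sigma^2}h(s)$ on $(0,\infty)$. Up to nonzero row and column factors, the even–odd block is

$$\Big[\int s^{i+j}\,d\omega\Big]_{0\le i,j<m}\quad(k\text{ odd}),\qquad\Big[\int s^{i+j+1}\,d\omega\Big]_{0\le i,j<m}\quad(k\text{ even}).$$

Both are positive definite, because $h>0$ on an interval. By compactness and uniform convergence, $\det B[I_k]$ is bounded away from zero on $\mathcal K$ for large $G$. Cramer's rule makes the inverse tame. □

### B.2 LOWER BOUND: DISTANCE TO LOWER RANK

Let $1\le k\le L-2$ and $\beta\in\mathfrak C_k(U)$, and evaluate all matrices at $p^\star$. By Equation 12, $S_\beta[I_{k+1}]$ is singular.

For large $G$, Lemma 2 shows that $S_\alpha[I_{k+1}]$ is invertible. The $(a,b)$ entry of its inverse is $O(t^{1-d_a-d_b})$, and the diagonal vanishes by skew-symmetry. Distinct $a,b\in I_{k+1}$ satisfy $d_a+d_b\le d_k+d_{k+1}=k$. The inverse therefore has norm $O(t^{1-k})$.

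Every singular matrix is at operator distance at least $\|M^{-1}\|^{-1}$ from an invertible matrix $M$. It follows that

$$c\,t^{k-1}\le\big\|S_\alpha[I_{k+1}]-S_\beta[I_{k+1}]\big\|\le C\,\|\alpha-\beta\|_{C^1(U)}.$$

For each of the finitely many remaining $G$, the proof of Theorem 1 shows that $S_\alpha[I_{L-1}]$ is invertible. The matrix $S_\beta[I_{L-1}]$ is singular, since $\mathfrak C_k\subseteq\mathfrak C_{L-2}$. Thus $\mathcal E_k(G)>0$, and decreasing the constant covers these values too.

### B.3 MATCHING UPPER BOUND

The coefficients $\alpha(e_b)=t^{d_b}B_{0b}$ are tame. The choice $\beta=0$ therefore handles $k=1$. It also handles any finite set of group sizes. Assume now that $k\ge2$ and $G$ is large. Use coordinates $p=p^\star+\sum_{a\ge1}y_ae_a$, and put $I=I_{k-1}$.

**Almost-null directions.** For $a\ge k$, choose $(u_{ai})_{i\in I}$ so that

$$S_\alpha\Big(e_a+\sum_{i\in I}u_{ai}e_i,\ e_j\Big)=0\qquad(j\in I). \tag{16}$$

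By Equation 13, the solution is $u_{ai}=-t^{d_a-d_i}(B_{aI}B[I]^{-1})_i$. It is tame because $d_a\ge d_i$. Pairing the same vector with $e_b$, for $b\ge k$, gives

$$R_{ab}=t^{d_a+d_b-1}\big(B_{ab}-B_{aI}B[I]^{-1}B_{Ib}\big).$$

This Schur complement is skew, so $R_{aa}=0$. Distinct $a,b\ge k$ satisfy $d_a+d_b\ge k$. Hence $\rho_a=\sum_{b\ge k}R_{ab}\,dy_b$ is $t^{k-1}$ times a tame one-form.

Define the tangent vector fields $\zeta_a=e_a+\sum_{i=1}^{k-1}u_{ai}e_i$, and set $u_{a0}=0$ when $k$ is odd. The definitions give

$$d\alpha(\zeta_a,\cdot)=-u_{a0}\,\alpha+\rho_a. \tag{17}$$

When $k$ is even, $0\in I$, and Equation 16 with $j=0$ also gives $\alpha(\zeta_a)=0$.

**Retraction onto a slice.** For an initial point $y\in U$, solve

$$\partial_s\gamma_s(y)=-\sum_{a\ge k}y_a\,\zeta_a(\gamma_s(y)),\qquad\gamma_0(y)=y,\qquad0\le s\le1.$$

The speed is $O(|y|)$ uniformly in $G$. If $U$ is small enough, independently of $G$, all these paths stay in the interior of $\mathcal K$. The variational equations and Grönwall's inequality bound the first two derivatives of $\gamma_s$ uniformly in $G$ and $s$.

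For $a\ge k$, the $a$th coordinate of $\gamma_s(y)$ is $(1-s)y_a$. Thus $\gamma_1$ maps into the $(k-1)$-dimensional slice

$$\mathcal N=\{y\in\operatorname{int}\mathcal K:\ y_a=0\text{ for all }a\ge k\}.$$

On $\mathcal N$, the matrix $S_\alpha[I_{k-1}]$ is invertible, and $\alpha(e_1)=B_{01}\to w(\sigma^2)>0$. The Pfaff–Darboux theorem therefore applies to $\alpha|_{\mathcal N}$, using Equation 11 when $k-1$ is odd. Pulling back its descriptions gives

$$\gamma_1^*\alpha\in\mathfrak C_{k-1}(U). \tag{18}$$

**Change along the retraction.** Cartan's formula and Equation 17 give

$$\partial_s(\gamma_s^*\alpha)=d\varphi_s+f_s\,\gamma_s^*\alpha-E_s,$$

where

$$\varphi_s=\alpha(\partial_s\gamma_s),\qquad f_s=\sum_{a\ge k}y_a\,(u_{a0}\circ\gamma_s),\qquad E_s=\sum_{a\ge k}y_a\,\gamma_s^*\rho_a.$$

The preceding bounds imply $\|f_s\|_{C^1(U)}=O(1)$ and $\|E_s\|_{C^1(U)}=O(t^{k-1})$.

If $k$ is odd, then $f_s=0$, and integration yields

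$$\alpha=\underbrace{\gamma_1^*\alpha-d\int_0^1\varphi_s\,ds}_{\beta}+\int_0^1E_s\,ds.$$

Adding an exact form to a description with an even number of functions uses one more function. Equation 18 gives $\beta\in\mathfrak C_k(U)$.

If $k$ is even, then $\varphi_s=0$. With $F_s=\int_0^sf_{s'}\,ds'$, integration yields

$$\alpha=\underbrace{e^{-F_1}\gamma_1^*\alpha}_{\beta}+\int_0^1e^{-F_s}E_s\,ds.$$

Multiplying a description with an odd number of functions by a scalar function also uses one more function. Again $\beta\in\mathfrak C_k(U)$.

In both cases, $\|\alpha-\beta\|_{C^1(U)}=O(t^{k-1})$. This proves Equation 7.

### B.4 LOWER BOUNDS WITHOUT DERIVATIVES

**One function.** Every $\beta\in\mathfrak C_1(U)$ is closed, whereas $d\alpha(e_1,e_2)=B_{12}\to-w'(\sigma^2)>0$. Take a fixed small square $\Sigma\subset U$ in the $(y_1,y_2)$ plane. For large $G$, Stokes' theorem gives

$$\oint_{\partial\Sigma}(\alpha-\beta)=\int_\Sigma d\alpha\ge c.$$

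Hence $\sup_U|\alpha-\beta|$ is bounded below by a positive constant.

**Two functions.** Here $L\ge4$. Restrict to a fixed closed cube in $U$, centered at $p^\star$, in the coordinates $(y_1,y_2,y_3)$. Lemma 2 gives

$$\alpha=B_{01}(dy_1+t\psi),\qquad\psi=\psi_2\,dy_2+\psi_3\,dy_3,$$

with $\psi$ tame. Computing $(\alpha\wedge d\alpha)(e_1,e_2,e_3)$ from this formula and from Equation 13 yields

$$B_{01}^2\big[t(\partial_2\psi_3-\partial_3\psi_2)+O(t^2)\big]=t\operatorname{Pf}B[I_3].$$

The Pfaffian is bounded away from zero, since its square is $\det B[I_3]$. For large $G$, the function $\partial_2\psi_3-\partial_3\psi_2$ is therefore bounded away from zero and has one sign. Let $\Sigma$ be the section $y_1=0$ of the cube. Stokes' theorem gives

$$\Big|\oint_{\partial\Sigma}\psi(0,\cdot)\Big|\ge c. \tag{19}$$

Suppose $\beta\in\mathfrak C_2(U)$ and $\sup_U|\alpha-\beta|\le\varepsilon t$, with $\varepsilon\le1$. For large $G$, we have $\beta(e_1)\ne0$ and

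$$\beta/\beta(e_1)=dy_1+t\widetilde\psi,\qquad|\widetilde\psi-\psi|=O(\varepsilon).$$

Since $\beta\wedge d\beta=0$, Frobenius' theorem gives a function $\phi(y_2,y_3)$ with $\phi(0)=0$ and $d\phi=-t\widetilde\psi(\phi,\cdot)$. Its gradient is $O(t)$, so its graph stays in the cube and extends over all of $\Sigma$, with $|\phi|=O(t)$. The integral of $d\phi$ around $\partial\Sigma$ vanishes. Therefore

$$0=\oint_{\partial\Sigma}\widetilde\psi(\phi,\cdot)=\oint_{\partial\Sigma}\psi(0,\cdot)+O(\varepsilon+t).$$

By Equation 19, $\varepsilon$ is bounded below by a positive constant for large $G$. This completes the proof of Theorem 3. □
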